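# Sharp tail and dimension thresholds for the partial profile score procedure in the Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract** The partial profile score (PPS) procedure of Yu and Luo (2022) has been analyzed for bounded features, an assumption regarded as a technical convenience. We ask how far it can be relaxed. The procedure is selection consistent, whatever the tails of the relevant features, if the largest irrelevant feature of a single patient is $o(\ln n)$ in mean. It fails for some two-feature model unless this maximum is $o(\ln n)$ in probability. For independent features with a polynomial tail of any index $\nu>3$, it is consistent if and only if $p=o(\sqrt n)$. For $p=n^\kappa$ with $\kappa>1$ and all sufficiently large $\nu$, its false discovery rate tends to one. The cause is that an intermediate model gives enormous residuals to a few survivors. A trimmed procedure is selection consistent under moment conditions.

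**Keywords** Sequential feature selection · Selection consistency · Cox proportional hazards model · Heavy tails · Martingale residuals

## 1 Introduction

Sequential methods are an inexpensive way to select features in the high-dimensional Cox model (Cox 1972). Hong et al. (2019) studied forward regression stopped by the extended Bayesian information criterion (EBIC, Chen and Chen 2008). Yu and Luo (2022) replaced its many model fits per step by one fit and a score, the PPS. Lin et al. (2023) studied this gradient rule as the Chebyshev greedy algorithm, and Mehler et al. (2026) use a rule of the same kind for false discovery control.

The consistency theorems of Hong et al. (2019) and Yu and Luo (2022) require bounded features, and the latter authors describe this as a way of simplifying the proofs. Linear regression supports that view, since the norm of the residual can only decrease along the path. So does the correctly specified Cox model, in which a patient with an enormous risk leaves the risk set at once.

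A sequential procedure, however, must fit models that omit relevant features. A patient whose extreme selected feature is offset by an extreme omitted one survives, and the submodel gives that patient a huge fitted hazard. The next step then favors any feature that happens to be large in this patient. In this paper we determine when that derails the procedure. To our knowledge, these are the first matching necessary and sufficient tail conditions for sequential selection in the Cox model.

Several related ideas are known. Struthers and Kalbfleisch (1986) studied omitted covariates, and Therneau et al. (1990) discussed the skewness of martingale residuals. Unbounded data can degrade empirical likelihood under misspecification (Schennach 2007) and imbalanced logistic regression (Owen 2007). Downweighting influential patients is a standard device of robust Cox regression (Bednarski 1993). None of these works concerns the selection path.

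Section 2 describes the procedures, Sect. 3 states the results, and Sect. 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 The Cox model

We observe $n$ independent copies of $(X,\delta,Z)$, where $Z\in\mathbb R^p$, $X=\min(T,C)$, $\delta=I(T\le C)$ and $C\le\tau$. Given $Z$, the times $T$ and $C$ are independent and $T$ has hazard $\lambda_0(t)\exp(\beta_0^\top Z)$. Put $H_0(t)=\int_0^t\lambda_0$, $\eta_i=\beta_0^\top Z_i$ and $s_0=\{j:\beta_{0j}\ne0\}=\{1,\dots,p_0\}$. A patient with $X_i=\tau$ is called a *survivor*.

Let $(l)$ be the patient with the $l$th of the $N$ observed failures, and let $R_l$ be the corresponding risk set. As a function of a linear predictor $u\in\mathbb R^n$, the log partial likelihood is the concave function
$$\ell(u)=\sum_{l=1}^N\Big(u_{(l)}-\ln\sum_{i\in R_l}e^{u_i}\Big).$$

### 2.2 The partial profile score as a sum over patients

Define
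$$w_{il}(u)=\frac{I(i\in R_l)e^{u_i}}{\sum_{j\in R_l}e^{u_j}},\qquad \Lambda_i(u)=\sum_l w_{il}(u).$$
Then $\nabla\ell(u)=\delta-\Lambda(u)$ and $\sum_i\Lambda_i(u)=N$. For a model $s$ with partial likelihood estimator $\hat\beta_s$, write $\hat u_i=\hat\beta_s^\top Z_{is}$ and $\hat\Lambda_i=\Lambda_i(\hat u)$. The PPS is
$$\psi_k(s)=\frac1n\sum_{i=1}^nZ_{ik}(\delta_i-\hat\Lambda_i),$$
which vanishes for $k\in s$. We shall also use
$$G(s)=\ell(\hat u)-\ell(0),\qquad \pi(s)=\max_i\hat\Lambda_i/n .$$

### 2.3 The procedure and a trimmed version

Let $\hat\sigma_k$ be the sample standard deviation of feature $k$. Starting from $s=\emptyset$, the PPS procedure proposes the $k\notin s$ that maximizes $|\psi_k(s)|/\hat\sigma_k$. It stops if adding $k$ increases
$$\mathrm{EBIC}_\gamma(s)=-2\ell(\hat u)+|s|\ln n+2\gamma\ln\binom p{|s|},$$
and otherwise adds $k$ and continues. It is *selection consistent* if its output is $s_0$ with probability tending to one (w.h.p.).

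For the *trimmed procedure*, fix $\zeta_n\to\infty$ with $\zeta_n=o(\ln n)$. At model $s$, set aside the patients with some standardized feature in $s$ exceeding $\zeta_n$ in absolute value. Compute the fit, the scores and both likelihoods in the EBIC comparison from the remaining patients.

## 3 Theoretical properties

### 3.1 Assumptions

**(C1)** The law of $(Z_{s_0},T,C)$ does not depend on $n$, $\mathrm{Cov}(Z_{s_0})$ is nonsingular, $0<H_0(\tau)<\infty$, and $\Pr(C=\tau\mid Z)\ge\omega>0$.

**(C2)** $EZ_k=0$, $EZ_k^2=1$, and $\sup_{n,k}E|Z_k|^r<\infty$ for some $r>2$. For $k\notin s_0$,
$$Z_k=a_k^\top Z_{s_0}+W_k,\qquad \|a_k\|_1\le q<1,$$
where $q$ is fixed and $W=(W_k)_{k\notin s_0}$ is independent of $(Z_{s_0},T,C)$.

**(C3)** $\ln p\le n^{o(1)}$, and $\gamma\ge0$ is a constant with $\limsup 2(1-\gamma)\ln p/\ln n<1$.

**(C4)** $\max_k\sum_iZ_{ik}^2\le n^{1+o(1)}$ w.h.p.

Conditions (C1)–(C3) are in force throughout. The bound on $a_k$ is the exact recovery condition of Tropp (2004), used for random linear designs by Joseph (2011). The coordinates of $W$ may be arbitrarily dependent. All four Gaussian designs simulated by Yu and Luo (2022) satisfy (C2), and (C3) gives their range of $\gamma$ when $p=n^\kappa$.

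Condition (C4) holds if $E\max_kZ_k^2=n^{o(1)}$. It also holds if $p=O(n^\kappa)$ and $r>2(1+\kappa)$. In that case Markov's and Bernstein's inequalities give, for some $\alpha<1/2$ and w.h.p.,
$$\max_{i,k}|Z_{ik}|\le n^{\alpha},\qquad \max_k\sum_iZ_{ik}^2\le2n. \tag{1}$$

### 3.2 Main results

**Theorem 1** *Under (C4), the PPS procedure is selection consistent if either*

1. *$E\|W\|_\infty=o(\ln n)$, or*
2. *$Ee^{t|Z_j|}<\infty$ for all $t>0$ and $j\in s_0$.*

The next theorem shows that the first condition is necessary, up to the difference between convergence in mean and in probability. It also shows that "all $t$" cannot be replaced by "some $t$" in the second.

**Theorem 2** *Let $W\in\mathbb R^{p-2}$ have any sequence of laws satisfying the moment conditions in (C2), and suppose that $\|W\|_\infty/\ln n$ does not tend to zero in probability. Then there is a model satisfying (C1), with $p_0=2$, $C=\tau$ and $Ee^{t\|Z_{s_0}\|}<\infty$ for some $t>0$, for which the PPS procedure with irrelevant features $W$ is not selection consistent.*

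**Corollary 1** *Let the irrelevant features be i.i.d. with a fixed law $F$, and let $a_k=0$. If $p=\lfloor n^\kappa\rfloor$ with $\kappa>0$, the PPS procedure is selection consistent for every model satisfying (C1) and (C2) if and only if the moment generating function of $F$ is finite everywhere. If $F$ is normal and $p$ is arbitrary subject to (C3), the same holds if and only if $\ln p=o(\ln^2n)$.*

The model in Theorem 2 is specially constructed. With polynomial tails, every model with at least two relevant features fails, and at the same dimension.

**Theorem 3** *Let all features be i.i.d. from a fixed symmetric law with $\Pr(|Z_1|>x)\asymp x^{-\nu}$ for $x\ge1$, where $\nu>3$. Let $C$ be independent of $Z$, and let $p_0\ge2$.*

1. *The PPS procedure is selection consistent if and only if $p=o(\sqrt n)$.*
2. *If $p/\sqrt n\to\infty$, then w.h.p. one of the first two proposed features is irrelevant.*
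3. *If $p=\lfloor n^\kappa\rfloor$, $\kappa>1$ and $\nu>2(1+\kappa)$, there is $\epsilon>0$ such that w.h.p. the procedure accepts one relevant feature and then $\lfloor n^\epsilon\rfloor$ irrelevant ones in a row. In particular, its false discovery rate tends to one.*

The threshold does not depend on $\nu$, for the following reason. The largest pair of offsetting relevant features in the sample has size $m=n^{1/(2\nu)}$. After the first step, $\pi(s)$ has exact order $1/m$ in probability. The patient attaining this maximum has an irrelevant feature of size $p^{1/\nu}$, whose score is therefore of order $p^{1/\nu}/m=(p/\sqrt n)^{1/\nu}$.

**Theorem 4** *Under (C4), the trimmed procedure is selection consistent. In particular, it is so in the setting of Theorem 3(3).*

## 4 Conclusion

The tails of the features decide whether the PPS procedure works. In polynomial dimension the dividing line is at exponential tails, and no finite number of moments suffices. Trimming removes the problem and still requires no fit per candidate feature. Our results are asymptotic, with fixed relevant effects and censoring that depends only on relevant features. We have not studied numerically the sample sizes at which the failure becomes visible.

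## Appendix

The positive constants $c$ and $K$ may change from line to line. The *relevant data* are $(Z_{is_0},T_i,C_i)_{i\le n}$. W.h.p. there are at least $cn$ survivors and $cn$ failures, so $|R_l|\ge cn$ and $\Lambda_i(0)\le K$.

We have $\hat\sigma_j\to1$ for $j\in s_0$, and $\min_k\hat\sigma_k\ge1-o_P(1)$. For the second claim, clip each feature at a large constant, which cannot increase its sample variance, and apply Hoeffding's inequality.

The second derivative of $\ell$ along feature $k$ is at least $-n\max_iZ_{ik}^2$. Hence
$$G(s\cup\{k\})-G(s)\ge \frac{n\psi_k(s)^2}{2\max_iZ_{ik}^2}. \tag{2}$$

For $k\notin s_0$ and $\theta\in\mathbb R^{p_0+1}$, let $u_i=\theta^\top(Z_{is_0},W_{ik})$ and write
$$f_k(\theta)=\ell(\eta+u)-\ell(\eta)=g_k^\top\theta-\mathcal D_k(\theta),\qquad g_k=\nabla f_k(0).$$

**Lemma 1** *(a) $Ee^{f_k(\theta)}=1$. (b) The first $p_0$ coordinates of $g_k$ are $O_P(\sqrt n)$, and $\max_i\Lambda_i(\eta)\le3\ln n$ w.h.p. (c) W.h.p., $\mathcal D_k(\theta)\ge cn\min(\|\theta\|^2,\|\theta\|)$ for all $k$ and $\theta$.*

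**Proof of Lemma 1** Given all features, the past and the $l$th failure time, the label $(l)$ has law $w_{\cdot l}=w_{\cdot l}(\eta)$ (Cox 1975). Thus $e^{f_k(\theta)}$ is a product of conditional likelihood ratios, which gives (a). For $j\in s_0$, the $j$th score is a martingale with second moment at most $E\sum_i\delta_iZ_{ij}^2\le n$.

Since $(1-w)e^w\le1$, the process
$$I\{i\notin\{(1),\dots,(l)\}\}\exp\Big(\sum_{j\le l}w_{ij}\Big)$$
is a supermartingale in $l$. The maximal inequality gives $\Pr(\Lambda_i(\eta)>x+1)\le e^{-x}$, which completes (b).

For (c), put $\bar u_l=\sum_iw_{il}u_i$ and $h(v)=e^v-1-v\ge\min(v^2,1)/e$. Then
$$\mathcal D_k(\theta)=\sum_l\ln\Big(1+\sum_iw_{il}\,h(u_i-\bar u_l)\Big).$$
Call a survivor *good* if $\|Z_{is_0}\|_\infty\le B$, where $B$ is so large that $Z_{s_0}$ has nonsingular covariance among good patients.

Choose $t_0$ with $0<H_0(t_0)<H_0(\tau)$. W.h.p. at least $cn$ patients with $\|Z_{is_0}\|_\infty\le B$ fail after $t_0$. Since $E\{I(X_i\ge t_0)e^{\eta_i}\}\le1/H_0(t_0)$, w.h.p. $w_{il}\ge c/n$ for all these failures $l$ and all good $i$.

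Pair up the good patients. By the Paley–Zygmund inequality, a pair satisfies $|u_i-u_{i'}|\ge c\|\theta\|$ with probability at least $c$, uniformly in $k$ and $\theta$. The Vapnik–Chervonenkis inequality and a union bound over $k$ show that w.h.p. at least $cn$ pairs do so, for every $k$ and $\theta$. One member of each such pair has $|u_i-\bar u_l|\ge c\|\theta\|/2$. Hence $\mathcal D_k(\theta)\ge cn\min(\|\theta\|^2,1)$, and convexity along rays gives (c). □

**Lemma 2** *W.h.p., $\hat\beta_s$ exists for all $s\subseteq s_0$, and for all $s\subsetneq s_0$,*
$$\|\hat\beta_s\|\le K,\qquad G(s)\le Kn,\qquad \max_{j\in s_0\setminus s}|\psi_j(s)|\ge c.$$

**Proof of Lemma 2** The vectors $e_{(l)}-w_{\cdot l}(0)$, where $e_i$ is the $i$th unit vector, are orthogonal and have norm at most one. So $\|\nabla\ell(0)\|\le\sqrt n$, and concavity gives $\ell(\eta)-\ell(0)\le\sqrt n\|\eta\|\le Kn$.

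By Lemma 1(b,c), the likelihood of model $s_0$ tends to $-\infty$ at infinity, which gives existence. For $s\subsetneq s_0$, pad $\hat\beta_s$ with zeros. Then $\|\hat\beta_s-\beta_0\|\ge\min_{j\in s_0}|\beta_{0j}|$, and the same lemma gives
$$\ell(\eta)-\ell(\hat u)\ge cn\|\hat\beta_s-\beta_0\|\ge cn .$$
As $\ell(\hat u)\ge\ell(0)$, the first two bounds follow. The third follows from the concavity bound $\ell(\eta)-\ell(\hat u)\le n\sum_{j\in s_0\setminus s}\beta_{0j}\psi_j(s)$. □

For $k\notin s_0$, put $\xi_k(s)=n^{-1}\sum_iW_{ik}(\delta_i-\hat\Lambda_i)$.

**Lemma 3** *Under (C4), the procedure is selection consistent if $\max_k|\xi_k(s)|=o_P(1)$ for every $s\subsetneq s_0$.*

**Proof of Lemma 3** For $k\notin s_0$, we have $|\psi_k(s)|\le q\max_{j\in s_0}|\psi_j(s)|+|\xi_k(s)|$. By Lemma 2, w.h.p. the feature proposed at each $s\subsetneq s_0$ is relevant and has absolute score at least $c$. By (2), its gain is at least $n^{1-2/r}$. The penalty increases by $n^{o(1)}$, so the procedure reaches $s_0$.

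It remains to show that it stops there. Choose $\rho=n^{o(1)}$ with $\rho\ge3\ln(np)$ such that w.h.p. all columns of $Z_{s_0}$ and $W$ have squared norm at most $n\rho$. Let $v=1/(\rho\sqrt n)$. If $\|\theta\|_1\le v$, then $\|u\|^2\le1/\rho$, and
$$\mathcal D_k(\theta)\le\sum_i\Lambda_i(\eta)h(u_i)\le\rho\|u\|^2\le1.$$
By Lemma 1(a) and a union bound, w.h.p. $f_k(\pm ve_j)\le\ln(np)$ for all $j$ and $k$. Thus $v\|g_k\|_\infty\le\rho-1$, and $f_k\ge-\rho$ on $\{\|\theta\|_1\le v\}$. Lemma 1(c) now places the maximizer $\hat\theta_k$ of $f_k$ in the ball of radius $K\rho^2/\sqrt n$.

Let $\Gamma$ be a fixed $(v/\rho)$-net of this ball in $\ell_1$, with $|\Gamma|\le(K\rho^4)^{p_0+1}$. Some point of $\Gamma$ has the form $(1-1/\rho)\hat\theta_k+\theta'/\rho$ with $\|\theta'\|_1\le v$. Concavity and Lemma 1(a) give, w.h.p. for all $k$,
$$(1-1/\rho)f_k(\hat\theta_k)-1\le\max_\Gamma f_k\le\ln(p|\Gamma|\rho).$$
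So adding any feature to $s_0$ increases $2\ell$ by at most $2\ln p+o(\ln n)$. It increases the penalty by $\ln n+2\gamma\ln p-O(1)$, which is larger by (C3). □

The next lemma limits how much fitted hazard a few patients can carry. Call patient $i$ *heavy* if $\hat\Lambda_i>n^{1/4}$.

**Lemma 4** *Let $s\subsetneq s_0$.*

*(a) W.h.p., $\sum_{i\text{ heavy}}\hat\Lambda_i\le10\,G(s)/\ln n$.*

*(b) Under (C4),*
$$\max_k|\xi_k(s)|\le o_P(1)+O_P(1)\,\frac{E\|W\|_\infty}{n}\sum_{i\text{ heavy}}\hat\Lambda_i.$$

*(c) Suppose all $a_k=0$, and let $i^*$ maximize $\hat\Lambda_i$. The row $W_{i^*}$ has the law of $W$ and is independent of the relevant data, and*
$$\max_{k\notin s_0}\frac{|\psi_k(s)|}{\hat\sigma_k}\ge\frac{\pi(s)}2\min(\|W_{i^*}\|_\infty,\sqrt n)-o_P(1).$$

**Proof of Lemma 4** (a) We use the classical duality between maximum likelihood and minimum relative entropy (Csiszár 1975). Let $w_{il}=w_{il}(\hat u)$ and $\phi(x)=x\ln x-x+1\ge0$. The score equation gives $\hat u^\top\delta=\hat u^\top\hat\Lambda$, and hence
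$$G(s)=\sum_l\sum_{i\in R_l}w_{il}\ln(|R_l|w_{il})=\sum_l\sum_{i\in R_l}\frac{\phi(|R_l|w_{il})}{|R_l|}.$$
For large $n$, a term of the last sum with $w_{il}>n^{-3/4}/2$ is at least $w_{il}\ln n/5$. Such weights make up at least half of $\hat\Lambda_i$ for each heavy $i$, which proves (a).

(b) Condition on the relevant data. The heavy patients contribute at most $n^{-1}\sum_{i\text{ heavy}}\hat\Lambda_i\|W_i\|_\infty$, to which Markov's inequality applies.

For the others we use Theorem 2.1 of Bercu and Touati (2008): independent centered square-integrable variables $Y_i$ satisfy
$$\Pr\Big(\Big|\sum Y_i\Big|\ge x,\ \sum(Y_i^2+EY_i^2)\le y\Big)\le2e^{-x^2/(2y)}.$$
By (C3) and (C4), coefficients $|v_i|\le L$ determined by the relevant data therefore satisfy, w.h.p.,
$$\max_k\Big|n^{-1}\sum_iW_{ik}v_i\Big|\le Ln^{-1/2+o(1)}. \tag{3}$$
Take $L=n^{1/4}$.

(c) The index $i^*$ is a function of the relevant data, which gives the first claim. Let $k$ attain $z=\|W_{i^*}\|_\infty$. Given the relevant data and row $i^*$, the other entries of column $k$ are i.i.d. Their contribution to $\psi_k(s)$ has mean zero and variance at most $2(\pi(s)+1/n)$, which is $o_P(1)$ by (a) and Lemma 2. Hence
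$$|\psi_k(s)|\ge z(\pi(s)-1/n)-o_P(1),\qquad \hat\sigma_k^2\le1+z^2/n+o_P(1),$$
and the claim follows. □

**Proof of Theorem 1** In case 1, Lemmas 2 and 4(a,b) give
$$\max_k|\xi_k(s)|=o_P(1)+O_P(E\|W\|_\infty/\ln n)=o_P(1).$$
In case 2, $\max_i\|Z_{is_0}\|=o_P(\ln n)$. Since $\|\hat\beta_s\|\le K$, we have $\hat\Lambda_i\le\Lambda_i(0)e^{2\|\hat u\|_\infty}\le n^{1/4}$ for all $i$ w.h.p. So no patient is heavy, and Lemma 4(b) applies again. Lemma 3 finishes both cases. □

**Proof of Theorem 2** Choose $\epsilon\in(0,1)$ and a subsequence $n_j$ along which $\Pr(\|W\|_\infty>\epsilon\ln n)\ge\epsilon$. For constants $b_0>0$ and $M\ge8$ chosen below, define $x_j$ by $n_j=x_j^2e^{b_0x_j}$. Let
$$(V_1,V_2)=\begin{cases}(1,0)&\text{with probability }1/2,\\(0,M)&\text{with probability }1/M,\\(x_j,x_j)&\text{with probability }1/n_j,\quad j\ge1,\\(0,0)&\text{otherwise.}\end{cases}$$
Take the hazard $e^{V_1-V_2}$ and $C=\tau=1$, and let $Z_1,Z_2$ be the standardized versions of $V_1,V_2$. Write $V_1=B+D$ and $V_2=B'+D$, where $D=x_j$ in the third case and $D=0$ otherwise. We denote the score of a variable $U$ by $\psi_U$.

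The groups $B=1$ and $B=0$ each have probability $1/2$, and their hazards are $e$ and at most $1$. The log-rank statistic $\psi_B(\emptyset)$ therefore exceeds $3c_0$ w.h.p., for an absolute constant $c_0\in(0,1)$. Also $|R_l|\ge n/6$ w.h.p.

Fix $b_0$ with $e^{b_0}<1+c_0$. Thin the subsequence so that
$$\sum_j\frac1{x_j}\le\frac{c_0}{200},\qquad ED^2\le\frac12,\qquad \frac{x_{j-1}\ln x_j}{x_j}\to0,\qquad n_j\sum_{j'>j}\frac1{n_{j'}}\to0 .$$
Then the law is well defined and $Ee^{b_0D}<\infty$.

Let $n=n_j$ and $b_n=\ln n/x_j=b_0+2\ln x_j/x_j$. With probability tending to $e^{-2}$, exactly one patient $i_0$ has $D\ge x_j$, and this patient has $D=x_j$ and survives. Moreover,
$$E\{De^{b_nD};\,D<x_j\}\le(1+o(1))c_0/200.$$
By Markov's inequality, with probability at least $1/10$ for large $j$, all the above events hold together with
$$\frac6n\sum_{i\ne i_0}D_ie^{b_nD_i}\le c_0 .$$
We work on this event.

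For $u=bV_1$ with $b\ge0$, we have $w_{il}\le e^{bV_{i1}}/|R_l|$. So for $0\le b\le b_n$,
$$\frac1n\frac{d}{db}\ell(bV_1)\ge3c_0-(e^b-1)-c_0-\frac{x_j\Lambda_{i_0}(bV_1)}n\ge c_0-\frac{x_j\Lambda_{i_0}(bV_1)}n .$$
Taking $b=0$ gives $\psi_{V_1}(\emptyset)\ge c_0/2$, so the maximizer $\hat b$ is positive.

If $\hat b\le b_n$, the display gives $\pi(\{1\})\ge c_0/x_j$. If $\hat b>b_n$, then, since $i_0$ has the largest $V_1$,
$$\hat\Lambda_{i_0}\ge\Lambda_{i_0}(b_nV_1)\ge \frac{Nn}{\sum_ie^{b_nV_{i1}}}\ge\frac N4 .$$
In both cases $\pi(\{1\})\ge c_0b_0/\ln n$.

We have $|\psi_{V_2}(\emptyset)|\le7n^{-1}\sum_iV_{i2}$. At $s=\{1\}$, the score equation gives $|\psi_D|=|\psi_B|\le1$, and $|\psi_{B'}|\le7n^{-1}\sum_iB_i'$. Since $EV_2\le2$ and $\mathrm{Var}(V_2)\ge M/2$, the standardized score of feature 2 is w.h.p. at most $30/\sqrt M$ at both steps. As $\mathrm{Var}(V_1)\le1$, feature 2 is not proposed first when $M$ is large.

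By Lemma 4(c), with conditional probability at least $\epsilon-o(1)$, some irrelevant feature has standardized score at least $c_0b_0\epsilon/3$ at $s=\{1\}$. This exceeds $30/\sqrt M$ for large $M$. Thus one of the first two proposals is irrelevant with probability at least $\epsilon/10-o(1)$. Whether it is accepted or not, the output is not $s_0$. □

**Proof of Corollary 1** For every $t>0$,
$$E\|W\|_\infty\le\frac{\ln p+\ln Ee^{t|W_k|}}t.$$
If $p=\lfloor n^\kappa\rfloor$ and all exponential moments are finite, it follows that $E\|W\|_\infty=o(\ln n)$. Also $E\|W\|_\infty^2=O(\ln^2n)$, so (C4) holds and Theorem 1 applies.

Conversely, Theorem 2 forces $\|W\|_\infty=o_P(\ln n)$, that is, $n^\kappa\Pr(|W_k|>\epsilon\ln n)\to0$ for every $\epsilon>0$. Then $\Pr(|W_k|>x)=O(e^{-\kappa x/\epsilon})$ for every $\epsilon$. The normal case follows from the same two theorems, since $\|W\|_\infty$ has order $\sqrt{\ln p}$ in probability and in $L^2$. □

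We now work in the setting of Theorem 3. By symmetry, assume $\beta_{0j}>0$ for $j\in s_0$. Put
$$m=n^{1/(2\nu)},\qquad Q=1+\max_i\|Z_{is_0}\|_\infty=O_P(n^{1/\nu}).$$
We first record three facts.

*(F1) If $\ell(u)\ge\ell(0)$, every survivor $i$ satisfies $u_i\le\ln n+N^{-1}\|u\|_1$.* Indeed, $-N\ln n\le\ell(u)\le\sum_l(u_{(l)}-u_i)$.

*(F2) Let $j\ne j'$ belong to $s_0$, fix a sign, and let $x\ge1$. With probability at least $cx^{-2\nu}$, a patient survives, has $\pm Z_j\ge x$, and has $|Z_k|\le2$ for $k\in s_0\setminus\{j,j'\}$.* It suffices to require $\pm Z_j\in[x,Kx]$ and $Z_{j'}\le-K'x$, with $K'$ so large that $\eta\le0$.

*(F3) For $j\in s_0$, $\psi_j(\emptyset)$ converges in probability to some $\Phi_j\ge0$.* The Nelson–Aalen estimator converges uniformly to a nondecreasing function $H$, so $\Phi_j=E\{Z_j(\delta-H(X))\}$. The variable $\delta-H(X)$ is nonincreasing in $T$, and $T$ is stochastically decreasing in $Z_j$. Chebyshev's association inequality gives the sign.

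By Lemma 2, w.h.p. a relevant feature can be proposed first only if $\Phi_j>0$. There are finitely many such features. We fix one and label it 1.

**Lemma 5** *Let $x\ge n^{1/(3\nu)}$ be nonrandom, and let $\mathcal E=\{i:\eta_i>\beta_{01}x/2\}$. W.h.p., the following holds uniformly over models $s\ni1$ and sets $S$ of $o(n)$ patients. Suppose that $|\hat u_i|\le(\ln n)^{-1/2}$ for all but $o(n)$ patients, and that $\hat u_i\le(\ln n)^{-1/2}$ outside $\mathcal E\cup S$. Then $\hat\Lambda_i\le Ke^{\hat u_i}$ for all $i$, and*
$$\frac1n\sum_{i\in S}(1+|Z_{i1}|)\hat\Lambda_i\ge c,\qquad |\psi_j(s)|\le K+\frac1n\sum_{i\in S}|Z_{ij}|\hat\Lambda_i\quad(j\in s_0). \tag{4}$$

**Proof of Lemma 5** Let $y=\beta_{01}x/2$. Modifying $\lambda_0$ beyond $\tau$ if necessary, the variables $H_0(T_i)e^{\eta_i}$ are standard exponential. So w.h.p. every $i\in\mathcal E$ has $H_0(T_i)\le2e^{-y}\ln n$. The expected number of patients satisfying this inequality is at most
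$$n\Pr(\eta_1>y/2)+2ne^{-y/2}\ln n\le Kn^{2/3}.$$
Only their failures contribute to $\sum_{\mathcal E}\hat\Lambda_i$, each by at most one. Since $\nu>3$, we get $|\mathcal E|=o_P(n)$ and $Q\sum_{\mathcal E}\hat\Lambda_i=o_P(n)$, uniformly in $s$.

The hypotheses give $\sum_{i\in R_l}e^{\hat u_i}\ge(1-o(1))|R_l|$, so $\hat\Lambda_i\le(1+o(1))e^{\hat u_i}\Lambda_i(0)$. This proves the bound on $\hat\Lambda_i$ and the second part of (4).

Put $d_i=\hat\Lambda_i-\Lambda_i(0)$, and let $\Delta$ be the first average in (4). Outside $\mathcal E\cup S$ we have $-K\le d_i\le o(1)$. As $\sum_id_i=0$, it follows that
$$\frac1n\sum_{i\notin\mathcal E\cup S}|d_i|\le\Delta+o(1).$$
Since $\psi_1(s)=0$, the Cauchy–Schwarz inequality gives
$$c\le\psi_1(\emptyset)=\frac1n\sum_iZ_{i1}d_i\le K\sqrt{\Delta+o(1)}+\Delta+o(1).$$
Hence $\Delta\ge c$. □

**Proof of Theorem 3** *Sufficiency in part 1.* Let $\emptyset\ne s\subsetneq s_0$. Apply (F2) with $x=\epsilon m$, with $j'\in s_0\setminus s$, and with each $j\in s$ and each sign. All the corresponding survivors exist with probability at least $1-2p_0\exp(-c\epsilon^{-2\nu})$. Then (F1) gives $\epsilon m\|\hat\beta_s\|_\infty\le\ln n+K\|\hat\beta_s\|_\infty$, so
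$$\|\hat\beta_s\|=O_P(\ln n/m).$$
By concavity, $G(s)\le n\sum_{j\in s}\hat\beta_{s,j}\psi_j(\emptyset)=O_P(n\ln n/m)$. Lemma 4(a) yields
$$\frac1n\sum_{i\text{ heavy}}\hat\Lambda_i=O_P(1/m),\qquad\pi(s)=O_P(1/m). \tag{5}$$
At $s=\emptyset$ no patient is heavy. If $p=o(\sqrt n)$, then (1) holds and $E\|W\|_\infty\le Kp^{1/\nu}=o(m)$. Lemmas 4(b) and 3 give consistency.

*Necessity in part 1, and part 2.* Let $s=\{1\}$. Its coefficient $\hat\beta$ is $O_P(\ln n/m)$, and it is positive w.h.p. because $\Phi_1>0$. Take $x=m/\ln^2n$ and $S=\{i\notin\mathcal E:Z_{i1}>x\}$. Each member of $S$ has a second relevant feature of absolute value at least $cZ_{i1}$. Thus $|S|=O_P(\ln^{4\nu}n)$, and Lemma 5 applies.

Members of $S$ with $\hat u_i\le\frac12\ln n$ contribute at most $KQ|S|/\sqrt n=o_P(1)$ to the averages in (4). The other members have $Z_{i1}>\ln n/(2\hat\beta)$. With probability arbitrarily close to one for small $\epsilon$, each of them therefore has two relevant features exceeding $\epsilon m$ in absolute value.

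For fixed $\epsilon$, the expected number of such patients is $O(1)$, and the expected number that also have $\|Z_{is_0}\|_\infty>Mm$ is $O(M^{-\nu})$. So there are $O_P(1)$ of these members, and their relevant features are $O_P(m)$. By (4) and (5),
$$1/\pi(\{1\})=O_P(m),\qquad\max_{j\in s_0}|\psi_j(\{1\})|=O_P(1).$$

For each fixed $M$,
$$\Pr(\|W\|_\infty>Mm)\ge1-\exp(-cM^{-\nu}p/\sqrt n).$$
By Lemma 4(c), an irrelevant feature is therefore proposed at $s=\{1\}$ w.h.p. if $p/\sqrt n\to\infty$. Along a subsequence with $p\ge c\sqrt n$, the same happens with probability bounded away from zero, conditionally on any event of the relevant data whose probability is bounded away from zero. We apply this to the event that feature 1 has the largest standardized score among the relevant features at the first step. For some choice of the label 1, that event has probability at least $1/(2p_0)$ along a further subsequence. This proves both claims.

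*Part 3.* Here (1) holds, and all $\hat\sigma_k$ lie in $[1/2,2]$ w.h.p. By (3), $\max_{k\notin s_0}|\psi_k(\emptyset)|\le n^{-1/2+o(1)}$. The first feature is thus relevant, and it is accepted by (2).

Let $J=\lfloor n^\epsilon\rfloor$ with $\epsilon$ small. We treat simultaneously all models $s=\{1\}\cup A$, where $A\subset s_0^c$ and $|A|\le J$. There are $\exp\{O(n^\epsilon\ln n)\}$ of them.

Define $x_1$ by $x_1^{2\nu}=n^{1-2\epsilon}$, and put $x_k=x_1^2$ for $k\in A$. Fix $k\in s$ and a sign. With probability at least $cn^{2\epsilon-1}$, a patient survives, has $\pm Z_k\ge x_k$, and has $\sum_{j\in s\setminus\{k\}}|Z_j|\le4J$. For $k=1$ this follows from (F2), and for $k\in A$ from independence. By a union bound, w.h.p. such survivors exist for all $A$, $k$ and signs.

By (F1) and (1), any coefficient vector $b$ on $s$ whose likelihood is at least $\ell(0)$ then satisfies $x_k|b_k|\le\ln n+KJ\|b\|_\infty$. Since $J=o(x_1)$, the estimator exists and
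$$|\hat\beta_{s,k}|\le2\ln n/x_k\qquad(k\in s).$$
Moreover $\hat\beta_{s,1}>0$, because $\nu>4$ and, by (2) and concavity,
$$cn/Q^2\le G(\{1\})\le G(s)\le n\hat\beta_{s,1}\psi_1(\emptyset)+Jn^{1/2+o(1)}.$$

Now take $x=x_1/(J\ln^2n)$ and
$$S=\{i\notin\mathcal E:Z_{i1}>x\}\cup\Big\{i:\max_{k\in A}|Z_{ik}|>x^2\Big\}.$$
Since $n^{2\epsilon}\le nx^{-2\nu}\le n^{O(\epsilon)}$, Chernoff's bound gives $|S|\le n^{O(\epsilon)}$ for all $A$ w.h.p. Patients outside $S$ with $|Z_{i1}|\le x$ have $|\hat u_i|\le4/\ln n$, and all patients outside $\mathcal E\cup S$ have $\hat u_i\le4/\ln n$. Lemma 5 gives $Q|S|\pi(s)\ge c$, and therefore
$$1+\max_{j\in s_0}|\psi_j(s)|\le KQ|S|\pi(s)\le n^{1/\nu+O(\epsilon)}\pi(s). \tag{6}$$

Fix $A$, and condition on the relevant data and the columns in $A$. Let $z=n^{(\kappa-2\epsilon)/\nu}$. The remaining columns are independent, with independent symmetric entries. Considering the entry of the patient who attains $\pi(s)$, we see that each column satisfies $|\psi_k(s)|\ge z(\pi(s)-1/n)$ with probability at least $\frac12\Pr(|Z_1|\ge z)$. The probability that none does is at most $\exp(-cn^{2\epsilon})$, so w.h.p. one does for every $A$.

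As $\kappa>1$, for small $\epsilon$ this score exceeds the right side of (6) by a diverging factor. Hence the feature proposed at $s$ is irrelevant and has absolute score at least one. By (1) and (2), its gain is at least $n^{1-2\alpha}/2$, so it is accepted. Induction along the path completes the proof. □

**Proof of Theorem 4** Fix $s\subseteq s_0$. The retained set is a function of the relevant features, so the retained patients still follow the Cox model conditionally on all features. W.h.p. this set contains every patient with $\|Z_{is_0}\|_\infty\le B$, where $B$ is the constant in the proof of Lemma 1. Deleting other patients only increases their weights $w_{il}$. The proofs of Lemmas 1, 2, 3 and 4(b) therefore apply to the retained sample.

For $s\subsetneq s_0$, Lemma 2 gives $\|\hat u\|_\infty\le K\zeta_n$ on that sample. Thus $\hat\Lambda_i\le Ke^{2K\zeta_n}\le n^{1/4}$, and no patient is heavy. Lemmas 4(b) and 3 give selection consistency. □
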